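# The Exact Conjugate Parameter Threshold of a Viscosity Algorithm for Split Generalized Equilibrium and Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Che, and Tan proposed a conjugate gradient viscosity algorithm for a common solution of a monotone split generalized equilibrium problem and an inverse strongly monotone variational inequality in Hilbert spaces. Their theorem requires bounded residuals and a conjugate parameter that vanishes faster than the viscosity weight. We remove both requirements. Suppose that a common solution exists, the relaxation is constant, the resolvent and projection parameters stay away from zero, and the viscosity weights tend to zero with divergent sum. Then the algorithm converges strongly for all nonnegative conjugate parameters whose upper limit is below a root $\gamma^*$ of an explicit cubic. In the worst case over the problems and the remaining parameters, this bound is exact and the endpoint is excluded. Moreover, $\gamma^*<1/2$ however strongly the iteration is under-relaxed. We also give a sufficient condition for variable relaxation. For constant parameters below the threshold and a bounded constraint set, we prove convergence without a common solution, with an $O(1/n)$ combined residual for suitable harmonic viscosity weights.

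## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is bounded and linear. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_C$ for the metric projection onto $C$.

For $B:C\to H_1$, the variational inequality problem asks for $x\in C$ with
$$\langle Bx,y-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$
Its solution set is $\mathrm{VI}(C,B)$.

The split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. Kazmi and Rizvi [2] extended it to the split generalized equilibrium problem. Given bifunctions $F_1,h_1$ on $C\times C$ and $F_2,h_2$ on $Q\times Q$, one seeks $x\in C$ with $Ax\in Q$ and
$$\begin{aligned}F_1(x,y)+h_1(x,y)&\ge0,\quad\forall y\in C,\\ F_2(Ax,y)+h_2(Ax,y)&\ge0,\quad\forall y\in Q.\end{aligned}\tag{2}$$
Let $\Gamma$ be the solution set of (2), and put $\Omega=\Gamma\cap\mathrm{VI}(C,B)$. For $r>0$, the resolvent $J^1_rx$ is the point $z\in C$ such that
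$$F_1(z,y)+h_1(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.\tag{3}$$
The resolvent $J^2_r$ is defined in the same way from $F_2$, $h_2$, and $Q$.

Viscosity approximation [3, 4] is a standard way to obtain strong convergence for such problems. Sakurai and Iiduka [5] added a conjugate gradient direction to the Halpern iteration, and Che and Li [6] used such a direction for split variational inclusions. In 2018, Li, Che, and Tan [7] treated (1) and (2) together. For a $\nu$-inverse strongly monotone $B$, they set
$$T_\lambda=I-\frac{4\nu}{2\nu+\lambda}\bigl(I-P_C(I-\lambda B)\bigr),\quad0<\lambda<2\nu,\tag{4}$$
and studied the scheme
$$\begin{aligned}u_n&=J^1_{r_n}\bigl(x_n-\xi A^*(I-J^2_{r_n})Ax_n\bigr),\\ d_{n+1}&=\tfrac1\alpha(T_{\lambda_n}u_n-u_n)+\gamma_nd_n,\\ y_n&=u_n+\alpha d_{n+1},\\ x_{n+1}&=\alpha_nf(x_n)+\beta_nx_n+\bigl((1-\beta_n)I-\alpha_nD\bigr)y_n.\end{aligned}\tag{5}$$
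Here $D$ is strongly positive, $f$ is a suitable multiple of a contraction, and $\xi\|A\|^2<1$. Theorem 14 of [7] asserts strong convergence under six conditions:

- (C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- (C2) $0<\liminf\beta_n\le\limsup\beta_n<1$.
- (C3) $\gamma_n=o(\alpha_n)$.
- (C4) $\liminf\lambda_n>0$ and $\lambda_{n+1}-\lambda_n\to0$.
- (C5) $r_n/r_{n+1}\to1$.
- (C6) $\{T_{\lambda_n}u_n-u_n\}$ is bounded.

That statement also needs a lower bound on $r_n$, such as $\liminf r_n>0$; see Example 3. Condition (C6) is an assumption on the unknown trajectory, and (C3) makes the conjugate term negligible compared with the viscosity term.

Later viscosity methods for (2) cover finite families of problems [8] or avoid the use of $\|A\|$ [9]. Nonvanishing memory terms are known in other schemes. Iiduka [10] analyzed the classical conjugate gradient formulas for one nonexpansive mapping, with Wolfe-type line searches and no viscosity term. Yao, Adamu, and Shehu [11] obtained strong convergence of an inertial forward-backward-forward method without an on-line rule for the inertia.

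The closest parameter bound that we know concerns the heavy ball iteration $x_{n+1}=x_n+\tau(Tx_n-x_n)+g(x_n-x_{n-1})$ for a nonexpansive $T$. In these variables, the weak convergence condition of Cortild and Peypouquet [12] reads
$$\tau(1+g)<(1-g)^2.\tag{6}$$
They allow nondecreasing momentum sequences and test tightness numerically on plane rotations. Scheme (5) is not of this form, since it has two successive steps and only the second is remembered by $d_n$. We shall see that (6) does not guarantee its convergence.

In this paper we determine how large $\gamma_n$ may be in (5). For $\theta\in(0,2)$ and $\tau\in[0,1)$, let $\gamma^*(\theta,\tau)$ be the unique root $g\in(0,1)$ of
$$\Bigl(2-\frac\theta2-\tau\Bigr)(1-g)\bigl[(1-g)^2-\tau(1+g)\bigr]=(1-g-\tau)^2.\tag{7}$$
Suppose that $\Omega\neq\emptyset$, $\xi\|A\|^2\le\theta$, $\beta_n=1-\tau\in(0,1)$, (C1) holds, and $r_n,\lambda_n$ stay away from zero. We prove that the condition $\limsup\gamma_n\le g$ guarantees strong convergence for all such problems and parameters if and only if $g<\gamma^*(\theta,\tau)$. The nonnegative numbers $\gamma_n$ need no monotonicity or regularity and may depend on the iterates. Whereas (6) admits every $g<1$ when $\tau$ is small, the coupling of the two steps gives
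$$\gamma^*(\theta,\tau)\le\frac{2-\theta}{4-\theta}<\frac12\quad\text{for every }\tau.\tag{8}$$
Our convergence theorem also allows variable $\beta_n$, and it contains the corrected form of [7, Theorem 14].

The proof borrows two ideas. Tail sums of products of inertial coefficients appear in Attouch and Cabot [13] and, in a related form, in Combettes and Glaudin [14]. The final subsequence argument is in the spirit of Maingé [15]. The new ingredients are the quadratic inequality of Lemma 5, which couples the two steps, and the matching counterexamples.

## 2. Preliminaries

A mapping $S$ is called $m$-strongly monotone if $\langle Sx-Sy,x-y\rangle\ge m\|x-y\|^2$ for all $x,y$. It is $\nu$-inverse strongly monotone ($\nu$-ism) if $\langle Sx-Sy,x-y\rangle\ge\nu\|Sx-Sy\|^2$, and firmly nonexpansive if it is $1$-ism. Here $m,\nu>0$.

We use the following standard facts [16].

- If $J$ is a projection or the resolvent of a maximal monotone operator, then $J$ and $I-J$ are firmly nonexpansive.
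- If $M$ is maximal monotone, $s_n\in Mx_n$, $x_n\rightharpoonup x$, and $s_n\to0$, then $0\in Mx$.
- If $B$ is monotone and continuous, then $x\in C$ solves (1) exactly when $\langle By,y-x\rangle\ge0$ for all $y\in C$ (Minty's lemma). In particular, $\mathrm{VI}(C,B)$ is closed and convex.
- A variational inequality with a Lipschitz, strongly monotone mapping on a nonempty closed convex set has exactly one solution.

**Assumption 1.** For $j=1,2$, the sum $\Phi=F_j+h_j$ satisfies, for all $x,y,z$ in its domain:

(i) $\Phi(x,x)=0$ and $\Phi(x,y)+\Phi(y,x)\le0$;

(ii) $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;

(iii) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

The hypotheses of [7, Theorem 14] imply Assumption 1, which is in force from now on.

**Lemma 2** (see [17, 18]). *For $z\in C$ let*
$$M_1z=\{s:F_1(z,y)+h_1(z,y)\ge\langle s,y-z\rangle,\ \forall y\in C\},$$
*and let $M_1z=\emptyset$ otherwise. Then $M_1$ is maximal monotone, and $J_r^1=(I+rM_1)^{-1}$ for all $r>0$. The same holds for the operator $M_2$ built from $F_2,h_2,Q$.*

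Thus $\Gamma=\{x:0\in M_1x,\ 0\in M_2Ax\}$, and $\Omega$ is closed and convex.

**Lemma 3** (see [19]). *Let $V_n\ge0$ and $V_{n+1}\le(1-s_n)V_n+s_n\omega_n$ for large $n$, where $s_n\in[0,1]$, $\sum s_n=\infty$, and $\limsup\omega_n\le0$. Then $V_n\to0$.*

The next lemma is a version of the known estimate for compositions of averaged mappings [20]. The symbol $\Delta$ denotes the difference between the values of a quantity at two given points.

**Lemma 4.** *(i) Let $B$ be $\nu$-ism, $0<\lambda<2\nu$, and $b=u-T_\lambda u$ for $u\in C$. Then $2\langle\Delta b,\Delta u\rangle\ge\|\Delta b\|^2$.*

*(ii) Let $r,\xi,\theta>0$ and $\rho<2-\theta/2$. For $x\in H_1$ put $e=(I-J_r^2)Ax$ and $a=x-J^1_r(x-\xi A^*e)$. If two points satisfy $\xi\|A^*\Delta e\|^2\le\theta\|\Delta e\|^2$, then*
$$2\langle\Delta a,\Delta x\rangle\ge\rho\|\Delta a\|^2+c_\rho\,\xi\|\Delta e\|^2,\qquad c_\rho:=2-\frac{\theta}{2-\rho}>0.$$

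*Proof.* If $J$ is firmly nonexpansive and $a=x-J(x-s)$, then $\langle\Delta a-\Delta s,\Delta x-\Delta a\rangle\ge0$. Hence
$$\langle\Delta a,\Delta x\rangle\ge\|\Delta a\|^2+\langle\Delta s,\Delta x\rangle-\|\Delta s\|\|\Delta a\|.\tag{9}$$

For (i), take $J=P_C$, $x=u$, and $s=\lambda Bu$. Since $\langle\Delta s,\Delta u\rangle\ge(\nu/\lambda)\|\Delta s\|^2$, the right side of (9) is at least $(1-\lambda/(4\nu))\|\Delta a\|^2$. Now use $a=\frac{2\nu+\lambda}{4\nu}b$ and $(4\nu-\lambda)(2\nu+\lambda)\ge8\nu^2$.

For (ii), take $J=J_r^1$ and $s=\xi A^*e$. Firm nonexpansiveness of $I-J_r^2$ gives $\langle\Delta s,\Delta x\rangle\ge\xi\|\Delta e\|^2$. Also $\|\Delta s\|^2\le\theta\xi\|\Delta e\|^2$, so
$$2\|\Delta s\|\|\Delta a\|\le(2-\rho)\|\Delta a\|^2+\frac{\theta\xi}{2-\rho}\|\Delta e\|^2.$$
Insert these two estimates in (9). □

For $\rho>1$, $\tau\in[0,1)$, and $t\ge1$, define
$$\psi(\rho,\tau,t)=\frac1t-\tau(2t-1)-\frac{(1-\tau t)^2}{\rho-\tau}.$$
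This function is positive at $t=1$ and negative for large $t$, and
$$\partial_t\psi=-\frac1{t^2}-2\tau\Bigl(1-\frac{1-\tau t}{\rho-\tau}\Bigr)<0.$$
Equation (7) is the equation $\psi(2-\theta/2,\tau,1/(1-g))=0$ with denominators cleared. Therefore $\gamma^*(\theta,\tau)$ is well defined, and for $g\in[0,1)$,
$$\psi\Bigl(2-\frac\theta2,\tau,\frac1{1-g}\Bigr)\ \text{has the sign of}\ \gamma^*(\theta,\tau)-g.\tag{10}$$

**Lemma 5.** *Let $\rho>1$, $\bar\tau,g\in(0,1)$, and $\bar t=1/(1-g)$. Assume that $\psi:=\psi(\rho,\bar\tau,\bar t)>0$. Then $\bar t<\rho$, and there are $c>\bar\tau(\bar t-1)$ and $\delta\in(0,1]$ with the following property. For all $\tau\in[0,\bar\tau]$, $t\in[1,\bar t]$, and $a,b,v\in H_1$, with $w=b+v$,*
$$\begin{aligned}W_{\tau,t}(a,b,v):={}&\rho\|a\|^2+t\bigl(2\langle a,b\rangle+\|b\|^2\bigr)-\tau\langle a+w,a+(2t-1)w\rangle\\&+c\Bigl(\frac tg\|v\|^2-(t-1)\|w\|^2\Bigr)\ \ge\ \delta\bigl(\|a\|^2+\|b\|^2+\|v\|^2\bigr).\end{aligned}$$

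*Proof.* Put
$$\eta=\frac{1-\bar\tau\bar t}{\rho-\bar\tau},\qquad c=\frac1{\bar t}-\eta,\qquad\Lambda=2\bar t-1-\eta\bar t,\qquad s=\bar t-1=g\bar t.$$
Since $\psi>0$, we have $\bar\tau\bar t<1$. Thus $0<\eta<(1-\bar\tau\bar t)/(1-\bar\tau)<1$. The identities $\psi=c-\bar\tau\Lambda$ and $\Lambda-(\bar t-\eta)=s(1-\eta)$ give
$$c>\bar\tau\Lambda>\bar\tau(\bar t-\eta)>\bar\tau s.\tag{11}$$
The definition of $\eta$ gives $1=\eta\rho+\bar\tau(\bar t-\eta)$. Hence
$$\frac1{\bar t}-\frac1\rho=c-\frac{\bar\tau(\bar t-\eta)}\rho>0,\tag{12}$$
which proves $\bar t<\rho$.

The form $W_{\tau,t}$ is affine in each of $\tau$ and $t$. It is therefore a convex combination of the forms at the four corners of $[0,\bar\tau]\times[1,\bar t]$, and it suffices to show that these are positive definite.

*The corners with $t=1$.* Here
$$W_{\tau,1}=(\rho-1)\|a\|^2+\|a+b\|^2-\tau\|a+b+v\|^2+\frac cg\|v\|^2.$$
This is positive definite in $(a,a+b,v)$ when $(1-\tau)c>\tau g$. The upper bound on $\eta$ yields
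$$(1-\bar\tau)\Lambda>(1-\bar\tau)(2\bar t-1)-\bar t(1-\bar\tau\bar t)=s+\bar\tau s^2\ge g.$$
By (11), the required inequality holds for all $\tau\le\bar\tau$.

*The corner $(\bar\tau,\bar t)$.* Let $y=w-v/g$. Then $\bar tb=w+sy$ and $(\bar t/g)\|v\|^2=s\|w-y\|^2$. Substitution gives
$$W_{\bar\tau,\bar t}=\psi\|w\|^2+(\rho-\bar\tau)\|a+\eta w\|^2+2s\langle a+\eta w,y\rangle+s(1-\eta)\|y\|^2.$$
This is positive definite because $(\rho-\bar\tau)(1-\eta)=\rho-1+\bar\tau s>s$.

*The corner $(0,\bar t)$.* Completing squares and using $1-g^2=(2\bar t-1)/\bar t^2$, we obtain
$$\begin{aligned}W_{0,\bar t}={}&\rho\Bigl\|a+\frac{\bar t}\rho b\Bigr\|^2+cs(1-g^2)\Bigl\|\frac vg-\frac{g}{1-g^2}b\Bigr\|^2\\&+\bar t^2\Bigl(\frac1{\bar t}-\frac1\rho-\frac{cs}{2\bar t-1}\Bigr)\|b\|^2.\end{aligned}$$
By (12), the last bracket equals $c\bar t/(2\bar t-1)-\bar\tau(\bar t-\eta)/\rho$. Since $c>\bar\tau\Lambda$ and $\rho>\bar t$, it exceeds $\bar\tau/(\bar t(2\bar t-1))$ times
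$$\bar t^2\Lambda-(2\bar t-1)(\bar t-\eta)=s\bigl[\bar t(2\bar t-1)-\eta(\bar t^2+\bar t-1)\bigr]\ge s^3>0.$$
So this form is positive definite as well. □

The conclusion $\bar t<\rho$, applied with $\rho=2-\theta/2$, proves (8) for $\tau>0$. For $\tau=0$, equation (7) gives $\gamma^*=(2-\theta)/(4-\theta)$ directly.

The following energy estimate will be applied to three different sequences.

**Lemma 6.** *Let $\rho,\bar\tau,g$ be as in Lemma 5, and let $m,K_0>0$. Let $0<\alpha_n=o(\tau_n)$, and suppose that for all large $n$,*
$$0<\tau_n\le\bar\tau,\qquad0\le\gamma_n\le g,\qquad\gamma_{n+1}\tau_{n+1}\le g\tau_n.\tag{13}$$
*Suppose that $z_n,a_n,b_n,w_n,p_n,\varphi_n\in H_1$ and $\varepsilon_n\ge0$ satisfy, for all large $n$,*
$$w_n=b_n+\gamma_nw_{n-1},\qquad z_{n+1}=z_n-\tau_n(a_n+w_n)+\alpha_n(p_n+\varphi_n),\tag{14}$$
$$2\langle a_n,z_n\rangle\ge\rho\|a_n\|^2+\varepsilon_n^2,\qquad2\langle b_n,z_n-a_n\rangle\ge\|b_n\|^2,\tag{15}$$
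$$\begin{gathered}\|p_n\|\le K_0(\|z_n\|+\|a_n+w_n\|),\\ \langle p_n,z_n\rangle\le-m\|z_n\|^2+K_0\|z_n\|\|a_n+w_n\|.\end{gathered}\tag{16}$$
*Put $E_n=(\|a_n\|^2+\|b_n\|^2+\|\gamma_nw_{n-1}\|^2+\varepsilon_n^2)^{1/2}$. Then for each $\kappa\in(0,2m)$ there are $\delta_1,K>0$ and numbers $V_n\ge\delta_1\|z_n\|^2$ such that, for all large $n$,*
$$V_{n+1}\le(1-\kappa\alpha_n)V_n-\delta_1\tau_nE_n^2+2\alpha_n\langle\varphi_n,z_n\rangle+K\frac{\alpha_n^2}{\tau_n}\|\varphi_n\|^2.\tag{17}$$

*Proof.* Here and below, $K$ and $K'$ denote constants independent of $n$ whose values may change. For large $n$, set $v_n=\gamma_nw_{n-1}$ and
$$t_n=1+\sum_{j\ge1}\frac{\tau_{n+j}}{\tau_n}\gamma_{n+1}\cdots\gamma_{n+j}.$$
By (13), the $j$th term is at most $g^j$, so $1\le t_n\le\bar t$. Moreover, $\gamma_{n+1}\tau_{n+1}t_{n+1}=\tau_n(t_n-1)$. With $c$ from Lemma 5, define
$$V_n=\|z_n\|^2-2\tau_nt_n\langle z_n,v_n\rangle+\frac cg\tau_nt_n\|v_n\|^2.$$
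Minimizing over $v_n$ shows that $V_n\ge(1-\bar\tau(\bar t-1)/c)\|z_n\|^2$, and this coefficient is positive.

Since $\gamma_{n+1}\le g$,
$$V_{n+1}\le\|z_{n+1}\|^2-2\tau_n(t_n-1)\langle z_{n+1},w_n\rangle+c\tau_n(t_n-1)\|w_n\|^2.$$
Inserting (14), we get
$$\begin{aligned}V_{n+1}-V_n\le{}&-2\tau_n\langle z_n,a_n+t_nb_n\rangle+\tau_n^2\langle a_n+w_n,a_n+(2t_n-1)w_n\rangle\\&+c\tau_n\Bigl((t_n-1)\|w_n\|^2-\frac{t_n}g\|v_n\|^2\Bigr)\\&+2\alpha_n\langle p_n+\varphi_n,z_n-\tau_n(a_n+t_nw_n)\rangle+\alpha_n^2\|p_n+\varphi_n\|^2.\end{aligned}$$
By (15) and Lemma 5, the first two lines on the right sum to at most
$$-\tau_n\bigl(W_{\tau_n,t_n}(a_n,b_n,v_n)+\varepsilon_n^2\bigr)\le-\delta\tau_nE_n^2.$$
We estimate the third line by (16), and we use $V_n\le\|z_n\|^2+KE_n(\|z_n\|+E_n)$. This gives
$$\begin{aligned}V_{n+1}-(1-\kappa\alpha_n)V_n\le{}&-\delta\tau_nE_n^2-(2m-\kappa)\alpha_n\|z_n\|^2+2\alpha_n\langle\varphi_n,z_n\rangle\\&+K\alpha_nE_n(\|z_n\|+E_n+\|\varphi_n\|)\\&+K\alpha_n^2(\|z_n\|^2+E_n^2+\|\varphi_n\|^2).\end{aligned}$$
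By Young's inequality,
$$\begin{aligned}K\alpha_nE_n\|z_n\|&\le\tfrac12(2m-\kappa)\alpha_n\|z_n\|^2+K'\alpha_nE_n^2,\\K\alpha_nE_n\|\varphi_n\|&\le\tfrac14\delta\tau_nE_n^2+K'\alpha_n^2\tau_n^{-1}\|\varphi_n\|^2.\end{aligned}$$
Since $\alpha_n=o(\tau_n)$ and $\tau_n<1$, for large $n$ the total coefficient of $\|z_n\|^2$ is nonpositive and that of $E_n^2$ is at most $-\delta\tau_n/2$. This proves (17). □

## 3. Main Results

From now on, unless stated otherwise, $B:C\to H_1$ is $\nu$-ism, $D:H_1\to H_1$ is bounded and linear, $f:H_1\to H_1$ is Lipschitz, and $G=D-f$ is $m$-strongly monotone. These requirements hold in the setting of [7]. We write $\tau_n=1-\beta_n$.

**Algorithm 7.** Choose $x_0\in H_1$, $\alpha>0$, $\theta\in(0,2)$, and parameters $\alpha_n,\beta_n\in(0,1)$, $\gamma_n\ge0$, $\lambda_n\in(0,2\nu)$, $r_n>0$. Run (5) with $d_0=(T_{\lambda_0}u_0-u_0)/\alpha$ and with $\xi$ replaced by step sizes $\xi_n$ such that
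$$\inf_n\xi_n>0,\qquad\xi_n\|A^*e_n\|^2\le\theta\|e_n\|^2,\qquad\text{where }e_n=(I-J^2_{r_n})Ax_n.\tag{18}$$

Every constant $\xi>0$ with $\xi\|A\|^2\le\theta$ satisfies (18). So does the rule of López et al. [21], namely $\xi_n=\theta\|e_n\|^2/\|A^*e_n\|^2$, with $\xi_n=1$ when $A^*e_n=0$. This rule does not use $\|A\|$.

**Theorem 8.** *Let Assumption 1 hold, let $\Omega\ne\emptyset$, and let $\{x_n\}$ be generated by Algorithm 7. Suppose that:*

*(H1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

*(H2) $\alpha_n=o\bigl(\tau_n\min\{1,r_n^2,\lambda_n^2\}\bigr)$;*

*(H3) $\tau^+:=\limsup\tau_n<1$ and*
$$\limsup_{n\to\infty}\ \gamma_n\max\Bigl\{1,\frac{\tau_n}{\tau_{n-1}}\Bigr\}<\gamma^*(\theta,\tau^+).$$
*Then $\{x_n\}$ converges strongly to the unique $q\in\Omega$ satisfying*
$$\langle(D-f)q,x-q\rangle\ge0,\quad\forall x\in\Omega.\tag{19}$$

*Proof.* The point $q$ exists and is unique because $G$ is Lipschitz and strongly monotone.

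*Step 1* (we derive an energy inequality). Choose $g$ strictly between the two sides of the displayed inequality in (H3). By (10) and continuity, there are $\rho\in(1,2-\theta/2)$ and $\bar\tau\in(\tau^+,1)$ with $\psi(\rho,\bar\tau,1/(1-g))>0$. Then (13) holds for large $n$. Put
$$z_n=x_n-q,\quad a_n=x_n-u_n,\quad b_n=u_n-T_{\lambda_n}u_n,\quad w_n=-\alpha d_{n+1}.$$
Since $y_n=x_n-a_n-w_n$, the algorithm reads
$$\begin{aligned}w_n&=b_n+\gamma_nw_{n-1},\\x_{n+1}&=x_n-\tau_n(a_n+w_n)+\alpha_n\bigl(-Gx_n+D(a_n+w_n)\bigr).\end{aligned}\tag{20}$$
Thus (14) and (16) hold with
$$p_n=-(Gx_n-Gq)+D(a_n+w_n),\qquad\varphi_n=-Gq.$$
The quantities $a,b,e$ of Lemma 4 vanish at $q$. That lemma and (18) therefore give (15) with $\varepsilon_n^2=c_\rho\xi_n\|e_n\|^2$. Lemma 6 with $\kappa=m$ provides $V_n\ge\delta_1\|x_n-q\|^2$ such that, for large $n$,
$$\begin{gathered}V_{n+1}\le(1-m\alpha_n)V_n+\alpha_n\omega_n,\\ \omega_n=2\langle Gq,q-x_n\rangle+K\frac{\alpha_n}{\tau_n}-\delta_1\frac{\tau_nE_n^2}{\alpha_n}.\end{gathered}\tag{21}$$

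*Step 2* (the sequence $\{x_n\}$ is bounded). By Young's inequality, $\omega_n\le\frac m2V_n+K'$. For large $n$, (21) then gives
$$V_{n+1}\le\bigl(1-\tfrac m2\alpha_n\bigr)V_n+K'\alpha_n\le\max\{V_n,2K'/m\}.$$
So $\{V_n\}$ and $\{x_n\}$ are bounded.

*Step 3* (if $E_n^2=O(\alpha_n/\tau_n)$ and $x_n\rightharpoonup x$ along a subsequence, then $x\in\Omega$). All limits in this step are taken along the subsequence. By (H2),
$$E_n=o(\min\{1,r_n,\lambda_n\}).$$
By (18), both $\|e_n\|$ and $\xi_n\|A^*e_n\|$ are at most $K\varepsilon_n\le KE_n$. In particular, $u_n\rightharpoonup x$ and $Ax_n-e_n\rightharpoonup Ax$. Lemma 2 gives
$$\frac{a_n-\xi_nA^*e_n}{r_n}\in M_1u_n,\qquad\frac{e_n}{r_n}\in M_2(Ax_n-e_n).$$
Both left sides tend to zero strongly. Hence $0\in M_1x$ and $0\in M_2Ax$, that is, $x\in\Gamma\subset C$.

Let $\bar u_n=P_C(u_n-\lambda_nBu_n)$. By (4), $\|u_n-\bar u_n\|\le\|b_n\|\le E_n$. For $y\in C$, the monotonicity of $B$ and the projection inequality yield
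$$\langle By,y-\bar u_n\rangle\ge\langle B\bar u_n,y-\bar u_n\rangle\ge\Bigl\langle B\bar u_n-Bu_n+\frac{u_n-\bar u_n}{\lambda_n},\,y-\bar u_n\Bigr\rangle.$$
The right side tends to zero because $B$ is Lipschitz. Hence $\langle By,y-x\rangle\ge0$, and Minty's lemma gives $x\in\mathrm{VI}(C,B)$.

*Step 4* (we show that $x_n\to q$). Suppose that $\omega_n\ge\epsilon>0$ along a subsequence. By Step 2 and the definition of $\omega_n$, we have $E_n^2=O(\alpha_n/\tau_n)$ along it. Pass to a further subsequence with $x_n\rightharpoonup x$. Step 3 gives $x\in\Omega$, and (19) then yields
$$\epsilon\le2\langle Gq,q-x\rangle\le0,$$
a contradiction. Therefore $\limsup\omega_n\le0$. By (21) and Lemma 3, $V_n\to0$, and so $x_n\to q$. □

**Remark 9.** Conditions (H1)–(H3) follow from (C1), (C2), $\gamma_n\to0$, $\liminf\lambda_n>0$, and $\liminf r_n>0$. Thus Theorem 8 contains [7, Theorem 14] with the lower bound on $r_n$ added. It uses neither (C5), (C6), nor the second half of (C4), and it doubles the range of $\xi$.

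For constant $\beta_n=1-\tau$, condition (H3) becomes $\limsup\gamma_n<\gamma^*(\theta,\tau)$. We now show that the constant cannot be increased and that equality cannot be allowed.

**Theorem 10.** *Let $\theta\in(0,2)$, $\tau\in(0,1)$, and $\gamma^*(\theta,\tau)\le g<1$. There are a problem satisfying Assumption 1 with*
$$C=Q=H_1=H_2,\quad A=D=I,\quad f=0,\quad\nu=1,\quad\Omega=\{0\},$$
*a number $\delta\in(0,1)$, a sequence $\gamma_n\to g$, and a starting point for which Algorithm 7 with*
$$\alpha_n=\frac\delta{n+1},\quad\beta_n=1-\tau,\quad\xi_n=\theta,\quad r_n=1,\quad\lambda_n=2-\frac1{n+1}$$
*generates an unbounded sequence. If $g>\gamma^*(\theta,\tau)$, one can take $H_1=\mathbb R^2$ and $\gamma_n=g$, and then $\|x_n\|\to\infty$ for every $x_0\ne0$.*

*Proof.* Fix $\hat g\in(g,1)$. Choose $0<\delta<\min\{\tau,1/3\}$ so small that
$$\chi:=\hat g\Bigl(\frac1{1-3\delta}+\frac\delta{(1-3\delta)^2}\Bigr)<1.$$
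In Steps 1–3 we assume that $g>\gamma^*(\theta,\tau)$.

*Step 1* (we construct a planar problem). Identify $\mathbb R^2$ with $\mathbb C$. Put $\rho=2-\theta/2$, $t=1/(1-g)$, and $s=-(1-\tau t)/(\rho-\tau)$. For small $\epsilon>0$, let
$$k_1=(1-\theta/2)s\epsilon,\qquad k_2=s\epsilon/2,\qquad k_3=\epsilon/(2t),$$
and define
$$F_j(x,y)=\langle ik_jx,y-x\rangle,\quad h_j=0\quad(j=1,2),\qquad Bx=\frac{ik_3}{1+ik_3}x.$$
Assumption 1 holds, and $B$ is injective with $\langle Bx,x\rangle=\|Bx\|^2$. Hence $B$ is $1$-ism and $\Omega=\{0\}$.

The resolvent $J_1^j$ is multiplication by $(1+ik_j)^{-1}$. Therefore $u_n=Ux_n$ and $b_n=\mu_n\ell Ux_n$, where $\mu_n=2\lambda_n/(2+\lambda_n)$ increases to $1$ and
$$\begin{aligned}U&=\frac1{1+ik_1}\Bigl(1-\frac{i\theta k_2}{1+ik_2}\Bigr)=1-is\epsilon-\frac\rho2s^2\epsilon^2+O(\epsilon^3),\\\ell&=\frac{2ik_3}{1+ik_3}=\frac{i\epsilon}t+\frac{\epsilon^2}{2t^2}+O(\epsilon^3).\end{aligned}\tag{22}$$
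Take $\epsilon$ so small that all $|k_j|\le1$, $|1-U|\le\delta$, and $|\ell U|\le(1-\chi)\delta/2$.

*Step 2* (we find the limit of $x_{n+1}/x_n$). Let $x_0\ne0$, and let $\gamma_n\in[0,\hat g]$ be arbitrary for the moment. While $x_n\ne0$, put $\zeta_n=w_n/x_n$. By (20),
$$x_{n+1}=N_n(\zeta_n)x_n,\qquad\zeta_{n+1}=\Psi_n(\zeta_n),$$
where
$$N_n(\zeta)=1-\alpha_n-(\tau-\alpha_n)(1-U+\zeta),\qquad\Psi_n(\zeta)=\mu_{n+1}\ell U+\frac{\gamma_{n+1}\zeta}{N_n(\zeta)}.$$
On the disc $|\zeta|\le\delta$ we have $|N_n-1|\le3\delta$ and $|\Psi_n'|\le\chi$. Since $|\Psi_n(0)|\le(1-\chi)\delta$, the map $\Psi_n$ sends this disc into itself. The disc contains $\zeta_0=(1+\gamma_0)\mu_0\ell U$. By induction, $x_n\ne0$ for all $n$.

Now suppose that $\gamma_n=g$ for all large $n$. Then $\Psi_n$ converges uniformly to a $\chi$-contraction of the disc. Its fixed point $\zeta$ satisfies $|\zeta|\le|\ell U|/(1-\chi)=O(\epsilon)$. From $|\zeta_{n+1}-\zeta|\le\chi|\zeta_n-\zeta|+o(1)$ we get $\zeta_n\to\zeta$. Consequently,
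$$\frac{x_{n+1}}{x_n}\to N:=1-\tau(1-U+\zeta),\qquad\zeta=\frac{\ell U}{1-g/N}.\tag{23}$$

*Step 3* (we show that $|N|>1$). From (22) and (23) we obtain successively
$$N=1+O(\epsilon),\qquad\zeta=i\epsilon+O(\epsilon^2),\qquad N=1-i\tau(1+s)\epsilon+O(\epsilon^2).$$
Hence $(1-g/N)^{-1}=t\bigl(1+i\tau(t-1)(1+s)\epsilon\bigr)+O(\epsilon^2)$, and
$$\zeta=i\epsilon+\Bigl(\frac1{2t}+s-\tau(t-1)(1+s)\Bigr)\epsilon^2+O(\epsilon^3).$$
It follows that
$$\begin{aligned}|N|^2&=1-\tau\Bigl[(\rho-\tau)s^2+2(1-\tau t)s+\frac1t-\tau(2t-1)\Bigr]\epsilon^2+O(\epsilon^3)\\&=1-\tau\psi(\rho,\tau,t)\epsilon^2+O(\epsilon^3).\end{aligned}$$
By (10), $\psi(\rho,\tau,t)<0$, so $|N|>1$ for small $\epsilon$. Thus $|x_n|\to\infty$ whenever $x_0\ne0$, all $\gamma_n\in[0,\hat g]$, and $\gamma_n=g$ eventually.

*Step 4* (we treat $g=\gamma^*(\theta,\tau)$). Choose $g_l\in(g,\hat g)$ with $g_l\downarrow g$. Construct the planar problem for each $g_l$, with the same $\hat g$ and $\delta$. The direct sum of these problems is a problem in $\ell^2(\mathbb C)$, viewed as a real Hilbert space. Its operators are bounded, Assumption 1 holds, $B$ is $1$-ism, and $\Omega=\{0\}$. The algorithm acts on each coordinate separately.

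Start from $x_0=(2^{-l})_{l\ge1}$ and define $\gamma_n$ on consecutive blocks of indices. On the $l$th block, put $\gamma_n=g_l$ and continue until the $l$th coordinate of the iterate has modulus at least $l$. By Step 3, each block is finite. Then $\gamma_n\to g$ and $\{x_n\}$ is unbounded. □

The parameters in Theorem 10 satisfy (H1) and (H2), so Theorems 8 and 10 prove the equivalence stated in Section 1. This is a worst-case statement, and the examples use $\lambda_n\to2\nu$. A particular problem, or a fixed smaller $\lambda$, may tolerate larger conjugate parameters.

## 4. Consequent Results

Taking $h_1=h_2=0$ in Theorem 8 gives the corresponding result for split equilibrium problems. Taking also $Q=H_2$ and $F_2=0$ gives the result for a single equilibrium problem. We record three further consequences.

Theorem 8 concerns one trajectory at a time, so $\gamma_n$ may be computed from the iterates.

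**Corollary 11.** *Assume $\Omega\ne\emptyset$, (H1), (H2), $\beta_n=1-\tau$, and $0\le g<\gamma^*(\theta,\tau)$. Let $\hat\gamma_n$ be any real numbers, for instance the Fletcher–Reeves or Polak–Ribière–Polyak values*
$$\frac{\|b_n\|^2}{\|b_{n-1}\|^2}\qquad\text{or}\qquad\frac{\langle b_n,b_n-b_{n-1}\rangle}{\|b_{n-1}\|^2},$$
*taken as zero when undefined. Then Algorithm 7 with $\gamma_n=\min\{g,\max\{0,\hat\gamma_n\}\}$ converges strongly to the solution of (19).*

Inverse strong monotonicity can be dropped if (4) is replaced by Tseng's mapping [22].

**Corollary 12.** *Let $B:H_1\to H_1$ be monotone and $L_B$-Lipschitz, and let $\lambda_n>0$ satisfy $\sup\lambda_nL_B<1$. In Algorithm 7, use*
$$T_\lambda u=\bar u-\lambda(B\bar u-Bu),\qquad\bar u=P_C(u-\lambda Bu).$$
*If $\Omega\ne\emptyset$ and (H1)–(H3) hold, then $\{x_n\}$ converges strongly to the solution of (19).*

*Proof.* The projection inequality and monotonicity give
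$$\langle b_n,\bar u_n-q\rangle=\langle u_n-\lambda_nBu_n-\bar u_n,\bar u_n-q\rangle+\lambda_n\langle B\bar u_n,\bar u_n-q\rangle\ge0.$$
Therefore
$$\begin{aligned}2\langle b_n,u_n-q\rangle&\ge2\langle b_n,u_n-\bar u_n\rangle\\&=\|b_n\|^2+\|u_n-\bar u_n\|^2-\lambda_n^2\|Bu_n-B\bar u_n\|^2\ge\|b_n\|^2.\end{aligned}$$
Also $\|u_n-\bar u_n\|\le(1-\lambda_nL_B)^{-1}\|b_n\|\le K\|b_n\|$. The proof of Theorem 8 uses no other property of $T_\lambda$. □

Finally, for constant parameters, a common solution need not exist.

**Theorem 13.** *Let $\beta_n=1-\tau$, $\gamma_n=\gamma\in[0,\gamma^*(\theta,\tau))$, $r_n=r$, $\lambda_n=\lambda$, and $\xi_n=\xi$ with $\xi\|A\|^2\le\theta$. With $T_\lambda$ given by (4), put*
$$U=J^1_r\bigl(I-\xi A^*(I-J_r^2)A\bigr),\qquad R=I-U+\frac1{1-\gamma}(I-T_\lambda)U,$$
*and let $Z=R^{-1}(0)$.*

*(i) The set $Z$ is closed and convex. It equals $\Omega$ if $\Omega\ne\emptyset$, and it is nonempty if $C$ is bounded.*

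*(ii) If $Z\ne\emptyset$ and (H1) holds, then $\{x_n\}$ converges strongly to the unique point $q$ of $\mathrm{VI}(Z,G)$.*

*(iii) If $Z\ne\emptyset$ and $\alpha_n=\sigma/n$ for large $n$, with $\sigma>1/m$, then*
$$\|x_{n+1}-x_n\|+\|Rx_n\|=O(1/n).$$
*If in addition $\Omega\ne\emptyset$, then $\|x_n-u_n\|^2+\|u_n-T_\lambda u_n\|^2+\|e_n\|^2=o(1/n)$.*

*Proof.* Choose $\rho,\bar\tau,g$ as in Step 1 of Theorem 8, and put $t=1/(1-\gamma)$. By Lemma 5, $t<\rho$. Write $a=I-U$, $b=(I-T_\lambda)U$, and $e=(I-J_r^2)A$, so that $R=a+tb$.

(i) By Lemma 4 and $t<\rho$, there is $\delta_2>0$ such that
$$\begin{aligned}2\langle\Delta R,\Delta x\rangle&\ge\rho\|\Delta a\|^2+2t\langle\Delta a,\Delta b\rangle+t\|\Delta b\|^2+c_\rho\xi\|\Delta e\|^2\\&\ge\delta_2\bigl(\|\Delta a\|^2+\|\Delta b\|^2+\|\Delta e\|^2\bigr).\end{aligned}\tag{24}$$
Thus $R$ is inverse strongly monotone on $H_1$, hence maximal monotone, and $Z$ is closed and convex. By (24), the maps $a,b,e$ are constant on $Z$. Their common zero set is $\Omega$, so $Z=\Omega$ when $\Omega\ne\emptyset$.

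If $C$ is bounded, the range of $I-R$ lies in a closed ball. For small $s\in(0,1)$, the map $I-sR=(1-s)I+s(I-R)$ is nonexpansive and sends that ball into itself. The Browder–Göhde–Kirk theorem [16] provides a fixed point, which lies in $Z$.

(ii) Apply Lemma 6 to $z_n=x_n-q$ and the shifted vectors
$$a_n-a(q),\qquad b_n-b(q),\qquad w_n-tb(q),$$
with $\varepsilon_n=0$ and with $p_n,\varphi_n$ as in Theorem 8. Relations (14) and (16) hold because $t=1+\gamma t$ and $a(q)+tb(q)=0$. Lemma 4 gives (15). We obtain (21) again.

Now $\|Rx_n\|\le(1+t)E_n$. If $E_n\to0$ and $x_n\rightharpoonup x$ along a subsequence, maximal monotonicity gives $x\in Z$. This replaces Step 3 of Theorem 8, and Steps 2 and 4 apply with $Z$ in place of $\Omega$.

(iii) By (ii), the sequences $\{x_n\}$, $\{a_n\}$, and $\{b_n\}$ are bounded. Since $\gamma<1$, so are $\{w_n\}$ and $P_n:=-Gx_n+D(a_n+w_n)$. Apply Lemma 6 to $z_n=x_n-x_{n-1}$ and the increments of $a_n,b_n,w_n$, with
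$$\varepsilon_n=0,\qquad p_n=P_n-P_{n-1},\qquad\varphi_n=\Bigl(1-\frac{\alpha_{n-1}}{\alpha_n}\Bigr)P_{n-1}=O(1/n).$$
Here (14) follows by subtracting consecutive instances of (20), (15) follows from Lemma 4, and (16) follows from the assumptions on $D$ and $G$.

Choose $2/\sigma<\kappa'<\kappa<2m$. Since $2\langle\varphi_n,z_n\rangle\le(\kappa-\kappa')V_n+K\|\varphi_n\|^2$, inequality (17) gives, for large $n$,
$$V_{n+1}\le\Bigl(1-\frac{\kappa'\sigma}n\Bigr)V_n-\delta_1\tau E_n^2+\frac K{n^3}.\tag{25}$$
If $V_n\le K'/n^2$ with $K'(\kappa'\sigma-2)\ge K$, then
$$V_{n+1}\le\frac{K'}{n^2}\Bigl(1-\frac2n\Bigr)\le\frac{K'}{(n+1)^2}.$$
By induction $V_n=O(n^{-2})$, and (25) then gives $E_n=O(1/n)$. Hence $x_n-x_{n-1}$ and $w_n-w_{n-1}$ are $O(1/n)$. By (20), so is $a_n+w_n$. Therefore
$$Rx_n=a_n+w_n+(t-1)(w_n-w_{n-1})=O(1/n).$$
If $\Omega\ne\emptyset$, apply (24) to $x_n$ and $q$. Its left side is at most $2\|Rx_n\|\|x_n-q\|=o(1/n)$, which proves the last claim. □

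## 5. Numerical Examples

The values below are computed from explicit formulas.

**Example 1.** Table 1 lists the root of (7), truncated to three decimals. The last row gives the boundary of the heavy ball condition (6). The column $\tau=0$ shows the limiting values.

Table 1: The threshold $\gamma^*(\theta,\tau)$.

| | $\tau=0$ | $\tau=1/4$ | $\tau=1/2$ | $\tau=3/4$ |
|---|---|---|---|---|
| $\theta=1/2$ | 0.428 | 0.274 | 0.169 | 0.082 |
| $\theta=1$ | 0.333 | 0.234 | 0.152 | 0.077 |
| $\theta=3/2$ | 0.200 | 0.161 | 0.116 | 0.066 |
| Bound (6) | 1 | 0.406 | 0.219 | 0.094 |

For instance, let $\theta=1$ and $\gamma_n=0.4$. Condition (6) holds for all $\tau\le1/4$, but Theorem 10 gives a divergent planar example for every $\tau\in(0,1)$.

**Example 2.** A nonvanishing conjugate parameter can reduce the leading error term. Let $C=Q=H_1=H_2=\mathbb R$, $F_j=h_j=0$, $A=D=I$, and $f\equiv1$. Let $Bx=kx$ with $0<k\le1$ and $\nu=1$, so that $q=0$. Take $\lambda_n=2/3$, $r_n=1$, $\beta_n=1-\tau$, $\alpha_n=1/(n+2)$, and $\gamma_n\to\gamma<\gamma^*(\theta,\tau)$. Then
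$$w_n=kx_n+\gamma_nw_{n-1},\qquad x_{n+1}=x_n-\tau w_n+\alpha_n(1-x_n+w_n).$$
The pair $(x_n,w_{n-1})/\alpha_n$ obeys an affine recursion with convergent coefficients. The limiting matrix has characteristic polynomial $z^2-(1+\gamma-\tau k)z+\gamma$, whose roots lie in the open unit disc. The pair therefore converges to the fixed point of the limiting recursion, which gives
$$\frac{x_n-q}{\alpha_n}\to\frac{1-\gamma}{\tau k}.$$
Under (C3), the leading error here is the same as with no conjugate term. A limit $\gamma>0$ multiplies it by $1-\gamma$.

**Example 3.** Some restriction on how fast $r_n$ decreases is necessary. Let $H_1=H_2=\mathbb R$, $C=Q=[-1,1]$, $A=D=I$, $f\equiv1$, $B=0$, and $\nu=1$. Let $F_1(x,y)=x(y-x)$ and $F_2=h_1=h_2=0$, so that $\Omega=\{0\}$. Take $x_0=0$ and
$$\alpha_n=\frac1{n+3},\quad\beta_n=\xi=\frac12,\quad\gamma_n=\alpha_n^2,\quad\lambda_n=1,\quad r_n=\frac1{(n+1)^2}.$$
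By induction, $x_n\in[0,1]$, $d_n=0$, and $y_n=u_n=x_n/(1+r_n)$. All of (C1)–(C6) hold. However,
$$0\le1-x_{n+1}\le(1-\alpha_n)(1-x_n)+r_n,$$
and Lemma 3 gives $x_n\to1\notin\Omega$. Thus [7, Theorem 14] needs an additional condition on $r_n$, and (H2) supplies one.

## 6. Conclusion

For constant relaxation, we have found the exact worst-case range of nonnegative conjugate parameters for the algorithm of [7]. Its endpoint is the root of (7), which stays below $1/2$ because the direction remembers only one of two coupled steps. Below this endpoint, and under (H1) and (H2), strong convergence to a common solution needs neither bounded residuals nor regularity of the conjugate parameters. For a given oscillating sequence $\beta_n$, we have shown only that (H3) is sufficient. We have not determined the exact range for a prescribed $\lambda<2\nu$, or for data that come from convex minimization.
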